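# Unbiased Multilevel Calculation of Thermodynamic Limits in Massless Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt, Galun, and Ron showed that thermodynamic limits of Gaussian models can be calculated to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ operations. We prove this bound for massless anharmonic lattices in every dimension, with periodic boundary conditions, whenever the potential is uniformly convex and has bounded continuous derivatives of orders two to five. The anharmonicity need not be small. The quantities covered are local averages such as the energy, the stiffness, and the susceptibility. Each infinite-lattice value has an exactly unbiased estimator with finite variance and finite expected work. If the potential and the observable also obey Gevrey bounds, the order $\varepsilon^{-2}$ is not optimal: root-mean-square accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2}\exp[-(\log 1/\varepsilon)^c])$ real-number operations, for some $c>0$.

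**KEY WORDS:** Multilevel Monte Carlo; thermodynamic limit; volume factor; gradient models; unbiased estimation.

## 1. INTRODUCTION

A Monte Carlo calculation of an infinite-lattice average to accuracy $\varepsilon$ normally pays for three things. The lattice must grow as $\varepsilon$ decreases. In a critical system, the number of sweeps between independent configurations grows with the lattice. Finally, many configurations must be averaged.

The second cost is the critical slowing down. For Gaussian models it is removed by the multigrid Monte Carlo method of Goodman and Sokal (ref. 13), for which Kazashi, Müller, and Scheichl have given a complete convergence theory (ref. 16). Brandt, Galun, and Ron (ref. 7) showed that the first cost, the *volume factor*, can be removed too. Measuring mostly on coarse grids, they obtained the Gaussian susceptibility in $O(\varepsilon^{-2})$ operations overall, and they reached the same order for the energy. They supported this by Fourier analysis and experiments, took the order $\varepsilon^{-2}$ as optimal, and outlined an extension to nonquadratic Hamiltonians. Brandt and Galun went on to the massive Gaussian model (ref. 5) and to a numerical study of an anharmonic crystal (ref. 6). Multilevel estimators for interacting fields are still being developed numerically (ref. 24). We know of no proof of the $O(\varepsilon^{-2})$ bound for anharmonic massless lattices in dimension two or higher.

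The purpose of this article is to prove that bound for uniformly convex gradient models, and to strengthen it in two ways. First, an unbiased measurement of the *infinite* system can be made in $O(1)$ expected operations. Second, under Gevrey bounds on the derivatives, the total work can be made smaller than $\varepsilon^{-2}$ by more than any power of $\log(1/\varepsilon)$.

The thermodynamic limit of these models was studied by Funaki and Spohn (ref. 10), and their Gaussian scaling limit by Naddaf and Spencer (ref. 19). Armstrong and Wu (ref. 2) identified the limiting covariance through the Hessian of the free energy. Rates of convergence appear in refs. 1 and 2. What is new here is the cost of calculating the limits. The closest complexity result known to us is Mourrat's (ref. 18), for a linear problem: the effective conductivity of a random network is obtained in $O(\varepsilon^{-2}\log(1/\varepsilon))$ operations. His lower bound of order $\varepsilon^{-2}$ concerns algorithms that must learn the medium from a sample, so it does not apply when the Hamiltonian is given.

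Our algorithm, described in Section 2, constructs no coarse Hamiltonian. A level keeps the original interaction and suppresses all waves longer than some length $r$. It can therefore be simulated on a lattice of side about $r$. The suppression changes a configuration by $O(r^{-d/2})$ per site, which is too much for a multilevel method to exploit. The main estimate, proved in Section 3, is that lattice averages change only by $O(r^{-d})$, up to logarithms. Section 4 treats the susceptibility and combines the levels, by the telescoping method of Heinrich and Giles (refs. 14 and 11) and its randomization by Rhee and Glynn (ref. 23). In Section 5 the cheap levels, which carry most of the work, are replaced by a randomized quadrature.

## 2. CONVEX GRADIENT MODELS: THE QUANTITIES AND THE ALGORITHM

### 2.1. Statement of the Result

Let $\varphi$ be a real configuration with zero sum on the periodic lattice $(\mathbb Z/N\mathbb Z)^d$, $d\ge1$. Let $\nabla\varphi(x)\in\mathbb R^d$ be its vector of forward differences. For a given tilt $u\in\mathbb R^d$, the Hamiltonian is

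$$\mathcal H(\varphi)=\sum_x V(\eta(x)),\qquad \eta=u+\nabla\varphi. \tag{1}$$

Averages with weight $e^{-\mathcal H}$ are written $\langle\cdot\rangle_N$. We assume throughout that $V\in C^5(\mathbb R^d)$, that its derivatives of orders 3, 4, and 5 are bounded, and that

$$(1-\theta)I\le D^2V\le(1+\theta)I\qquad\text{for some }0<\theta<1. \tag{2}$$

Any two positive bounds on $D^2V$, at any temperature, reduce to (2) upon rescaling $\varphi$. We write $F(z)=DV(z)-z$, so that $DF$ is symmetric and has norm at most $\theta$.

Three kinds of quantities $Q_N$ will be considered.

**Local averages.** Here $Q_N=\langle f\rangle_N$, where $f$ is a $C^2$ function of finitely many $\eta(x)$ with bounded second derivatives. The energy per site corresponds to $f=V(\eta(0))$.

**Stiffness.** Here $Q_N$ is an entry of the matrix

$$A_N=D^2\sigma_N(u),\qquad \sigma_N(u)=-N^{-d}\log\int e^{-\mathcal H(\varphi)}\,d\varphi. \tag{3}$$

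**Susceptibility.** Since the total magnetization is fixed, we measure it in a fixed mode $\mathbf m\in\mathbb Z^d\setminus\{0\}$:

$$Q_N=\chi_N=\langle|M|^2\rangle_N,\qquad M=N^{-1-d/2}\sum_x e^{2\pi i\,\mathbf m\cdot x/N}\varphi(x). \tag{4}$$

An *operation* is an arithmetic operation on reals (including comparison and rounding), a memory access, or the drawing of a uniform random number. One evaluation of $DV$, of $f$, of an elementary function, or of the normal quantile function also counts as an operation. *Accuracy* means root-mean-square error.

**Thermodynamic Limit Theorem.** *Under the above assumptions, each of the three kinds of quantities has a limit $Q=\lim_{N\to\infty}Q_N$, and the following hold.*

*(a) There is an algorithm with finite expected work whose output has mean exactly $Q$ and finite variance.*

*(b) For $0<\varepsilon<1/2$, $Q$ can be calculated to accuracy $\varepsilon$ in at most $C\varepsilon^{-2}$ operations.*

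*(c) Suppose in addition that $V$, and $f$ in the case of a local average, are smooth and satisfy, for some $C_0$,*

$$\sup|D^jV|+\sup|D^jf|\le(C_0j)^{C_0j}\qquad(j\ge2). \tag{5}$$

*Then $C\varepsilon^{-2}\exp[-(\log1/\varepsilon)^c]$ operations suffice, for some $c>0$.*

An example satisfying all the assumptions is $V(z)=\frac12|z|^2+\beta\sum_i(1-\cos z_i)$ with $|\beta|<1$, the field representation of a lattice dipole gas.

Constants $C,c$ may depend on $d,V,f,\mathbf m$ and on a bound for $|u|$. They never depend on $\varepsilon$, the lattice size, or the level parameters introduced below. For a vector field $y$ we write $|y|_s$ for the $\ell^s$ norm, and

$$(y,z)=N^{-d}\sum_xy(x)\cdot z(x),\qquad |y|_{\rm av}=(y,y)^{1/2}.$$

For a convolution operator $T$, $|T|_2$ is the $\ell^2$ norm of its kernel. The symbol $\|\cdot\|_q$ is reserved for $L^q$ norms of random variables.

### 2.2. Suppression of Long Waves

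Let $P$ be the orthogonal projection of vector fields onto gradients. For $k\in[-\pi,\pi]^d$ put $\nu_j(k)=e^{ik_j}-1$. The symbol of $P$ is $\hat P=\nu\nu^*/|\nu|^2$, with $\hat P(0)=0$. For an integer $r\ge1$ define

$$\hat K_r(k)=\left(\frac{\sin r\omega}{r\sin\omega}\right)^{2d},\quad \sin^2\omega=\frac{|\nu(k)|^2}{4d},\qquad S_r=P(1-K_r). \tag{6}$$

Such polynomial cutoffs are familiar from finite-range decompositions of Green functions (ref. 3).

**Projection Lemma.** *Let $N>2dr$. The operator $S_r$ annihilates constants, and its kernel is independent of $N$ and supported in $[-dr,dr]^d$. Moreover,*

$$|PK_r|_2^2\le|PK_r^{1/2}|_2^2\le Cr^{-d}. \tag{7}$$

*For $2\le s<\infty$, the operators $P$ and $S_r$ are bounded on $\ell^s$ uniformly in $N$ and $r$. The norm of $S_r$ is at most $1$ for $s=2$, and at most $1+o(1)$, uniformly, as $s\downarrow2$.*

*Proof.* The symbol $\hat K_r$ is a polynomial of degree $d(r-1)$ in $|\nu|^2$, equal to 1 at zero. Hence $(1-\hat K_r)/|\nu|^2$ is also a polynomial, which gives the statements about the kernel.

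We have $0\le\hat K_r\le\min\{1,C(r|k|)^{-2d}\}$, so $\int\hat K_r\,dk\le Cr^{-d}$. The average of $\hat K_r$ over the lattice frequencies equals its average over $[-\pi,\pi]^d$, both being $K_r(0)$. Parseval's identity now gives (7) and $|K_r|_2\le Cr^{-d/2}$. Since $K_r$ is supported on $O(r^d)$ sites, its kernel has bounded $\ell^1$ norm.

On $\mathbb Z^d$ the operator $P$ is bounded on $\ell^s$ for $1<s<\infty$. This is the discrete Calderón–Zygmund inequality (see ref. 4). Thus $S_r$ is uniformly bounded there. Applying it to a periodic field cut off outside a large cube gives the same bound on the periodic lattice.

For $P$ on that lattice, with $N\ge3d$, write $P=S_r+PK_r$ with $r=\lfloor N/3d\rfloor$. By (7), the second kernel has $\ell^1$ norm at most $CN^{d/2}r^{-d/2}\le C$. The last assertion follows from $0\le\hat S_r\le I$ and Riesz–Thorin interpolation between $s=2$ and $s=4$. ∎

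We fix $\kappa>1$ and then $s>2$ so that

$$\vartheta:=\kappa^2\theta<1,\qquad |S_ry|_s\le\kappa|y|_s\quad\text{whenever }N>2dr. \tag{8}$$

### 2.3. Continuous Time

We start from the hybrid Monte Carlo process (ref. 9), with Fourier acceleration and trajectories of length $\pi/2$ (ref. 20). Let $\xi=(\xi_0,\dots,\xi_J)$ be vector fields with independent standard normal components. For $j=1,\dots,J$ and $0\le t\le\pi/2$, solve

$$\ddot\eta_j=-(\eta_j-u)-PF(\eta_j),\qquad \dot\eta_j(0)=P\xi_j, \tag{9}$$

with $\eta_1(0)=u+P\xi_0$ and $\eta_j(0)=\eta_{j-1}(\pi/2)$ for $j>1$. Variation of constants turns the whole sequence into one equation,

$$\eta=u+P\big(\Xi-W^0F(\eta)\big),\qquad \Xi_j(t)=\xi_{j-1}\cos t+\xi_j\sin t, \tag{10}$$

where

$$(W^0g)_j(t)=\int_0^t\sin(t-t')\,g_j(t')\,dt'+\mathbf 1_{j>1}\cos t\int_0^{\pi/2}\cos t'\,g_{j-1}(t')\,dt'. \tag{11}$$

The kernel of $W^0$ is nonnegative and has mass at most $(1-\cos t)+\cos t=1$. The right side of (10) is therefore a $\theta$-contraction in the norm $\max_{j,t}|\cdot|_2$. Denote the solution by $\eta^0$, and the final time $(J,\pi/2)$ by $*$.

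Let $Y(\eta)$ be the average of $f$ over all lattice translates of $\eta$. Since $D^2f$ is bounded,

$$|Y(\eta+e)-Y(\eta)-(g(\eta),e)|\le C|e|_{\rm av}^2,\qquad |g(\eta)|_{\rm av}\le C(1+|\eta|_{\rm av}). \tag{12}$$

Here $g(\eta)$ is $N^d$ times the gradient of $Y$. It is a $C$-Lipschitz map of $\ell^2$ into itself. For fixed $N$ we have

$$\lim_{J\to\infty}\mathbb E\,Y(\eta^0_*)=\langle f\rangle_N. \tag{13}$$

To see this, run a second process with the same velocities, started from an independent Boltzmann configuration. It stays in equilibrium, because (9) is the Hamiltonian flow of (1) on the space of gradients. Let $\delta_j$ be the largest $\ell^2$ distance between the two $j$th trajectories. Then $\delta_1$ is at most $(1-\theta)^{-1}$ times the initial distance. For $j>1$, (10) gives $\delta_j\le\theta\max(\delta_j,\delta_{j-1})$, hence $\delta_j\le\theta\delta_{j-1}$. With (12), this proves (13).

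### 2.4. Discrete Time

We discretize by collocation (cf. ref. 17). Divide each trajectory into cells of length $h$, and let $I_h$ be cubic interpolation at the four Gauss nodes of each cell. The indices $\alpha,\beta$ run over all these nodes and the final time $*$. Define

$$(Wg)_\alpha=(W^0I_hg)_\alpha=\sum_\beta w_{\alpha\beta}g_\beta,\qquad w_{\alpha*}=0.$$

Within a cell, the kernel in (11) differs from its nonnegative mean by $O(h)$. So $w_{\alpha\beta}$ equals that mean times the positive Gauss weight of $\beta$, up to $O(h^2)$. Each row has $O(1/h)$ nonzero entries. Hence, for all $h$ below some $h_0$, as we henceforth assume,

$$\sum_\beta|w_{\alpha\beta}|\le1+Ch\le\kappa. \tag{14}$$

Consider the equation

$$\eta=u+S\big(\Xi-WF(\eta)\big). \tag{15}$$

For $S=P$ or $S=S_r$, its right side is a $\vartheta$-contraction in the norm $\max_\alpha|y_\alpha|_2$. It is also a $\vartheta$-contraction in each of the norms

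$$\mathcal N_q(y)=\max_\alpha\big\|\,|y_\alpha|_{\rm av}\big\|_q .$$

We call the two solutions $\eta^h$ and $\eta^{h,r}$, respectively. By the implicit function theorem they are as smooth in $(\xi,u)$ as $F$ is.

### 2.5. Description of a Level

Let $f$ depend only on sites in $[-r_f,r_f]^d$. Level $\ell$ has the parameters

$$r_\ell=2^\ell,\qquad R_\ell=r_\ell^d,\qquad h_\ell=\frac{\pi}{2\lceil R_\ell^{1/4}\rceil},\qquad n_\ell=\left\lceil\frac{\log R_\ell}{\log(1/\vartheta)}\right\rceil. \tag{16}$$

Let $N_\ell$ be the least power of 2 exceeding $2(n_\ell dr_\ell+r_f)$, so that $N_\ell\le C\ell2^\ell$. We use only levels $\ell\ge\ell_*$, where $\ell_*\ge2$ is fixed so that $h_{\ell_*}<h_0$.

Given noise $\xi$ with any $N\ge N_\ell$ and $J\ge n_\ell$, a measurement on level $\ell$ consists of three steps.

1. Set $\eta^{(0)}=u$ at all sites and nodes.
2. With $r=r_\ell$ and $h=h_\ell$, perform $n_\ell$ iterations of
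$$\eta^{(n+1)}=u+S_r\big(\Xi-WF(\eta^{(n)})\big). \tag{17}$$
3. Return $Y_\ell=Y(\eta^{(n_\ell)}_*)$.

Each term of the lattice average $Y_\ell$ involves only the last $n_\ell+1$ noise fields, in a cube that does not wrap around the lattice. Therefore **$\mathbb EY_\ell$ does not depend on $N\ge N_\ell$ or on $J\ge n_\ell$.** This is what allows levels living on different lattices to be combined.

For a local average put $X_\ell=Y_\ell$. For the $(i,j)$ entry of the stiffness take $f=\partial_iV(\eta(0))$, so that $\langle f\rangle_N=\partial_i\sigma_N$, and put

$$X_\ell=\frac{Y_\ell(u+\tau_\ell\mathbf e_j)-Y_\ell(u-\tau_\ell\mathbf e_j)}{2\tau_\ell},\qquad \tau_\ell=R_\ell^{-1/3},$$

using the same noise at both tilts.

The operator $S_r$ is applied by the fast Fourier transform. The operator $W$ is applied by running sums, using $\sin(t-t')=\sin t\cos t'-\cos t\sin t'$, at a cost of $O(1)$ per node and site. For $N=N_\ell$ and $J=n_\ell$, the work of a measurement is thus at most

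$$Cn_\ell^2h_\ell^{-1}N_\ell^d\log N_\ell\le C\ell^CR_\ell^{5/4}. \tag{18}$$

## 3. AGREEMENT BETWEEN SUCCESSIVE LEVELS

### 3.1. Fluctuations and the Time Step

A *stationary field* will mean a $C^1$ function of the noise, with values in vector fields, which commutes with lattice translations and which grows at most polynomially together with its derivative. We write $|Dy|$ for the $\ell^2\to\ell^2$ operator norm of that derivative.

For a function $G$ of independent standard normal variables and $q\ge2$, the Maurey–Pisier inequality (ref. 22) states that $\|G-\mathbb EG\|_q\le C\sqrt q\,\|\,|DG|\,\|_q$, with an absolute constant. If $y$ is stationary and $T$ is a convolution annihilating constants, then $Ty$ has mean zero. Consequently,

$$\|(Ty)(x)\|_q\le C\sqrt q\;|T|_2\,\big\|\,|Dy|\,\big\|_q. \tag{19}$$

The same bound holds for $\|\,|Ty|_{\rm av}\|_q$, by Minkowski's inequality. If $q\ge\log N$, it also holds for $\|\,|Ty|_\infty\|_q$, because $N^{d/q}\le e^d$.

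The contraction property gives $|D\eta|\le C$ at every time, for each of $\eta^0$, $\eta^h$, and $\eta^{h,r}$. Applying (19) to (10) and (15) then gives $\|\eta(x)-u\|_q\le C\sqrt q$. For each fixed $q\ge2$ we claim that

$$\mathcal N_q(\eta^{(n)}-\eta^{h,r})\le C_q\vartheta^n,\qquad \mathcal N_q(\eta^h-\eta^0)\le C_qh^4. \tag{20}$$

The first bound follows at once from the contraction property.

For the second, note that $\|y(0)\|_q^q=N^{-d}\,\mathbb E|y|_q^q$ for stationary $y$. By the Projection Lemma, $P$ is therefore bounded in the norm $\|y(0)\|_q$. Equation (9) then bounds all moments of $\ddot\eta^0(x)$ and, after one integration, of $\dot\eta^0(x)$. Differentiating (9) twice and using Hölder's inequality bounds all moments of the third and fourth time derivatives, and hence of $\partial_t^4F(\eta^0(x))$.

On each cell, $|g-I_hg|_{\rm av}\le Ch^3\int_{\rm cell}|\partial_t^4g|_{\rm av}\,dt$. So $\eta^0$, restricted to the nodes, satisfies (15) with $S=P$ up to a residual whose $\mathcal N_q$ norm is at most $C_qh^4$. The contraction property completes the proof of (20).

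### 3.2. The Linearized Equation in the Maximum Norm

Put $a_\alpha(x)=DF(\eta^h_\alpha(x))$. For a stationary field define

$$[y]_q=\big\|\,|y|_\infty\big\|_q+\big\|\,|Dy|\,\big\|_q.$$

We need to control the linearization of (15) and its adjoint:

$$y+PW(ay)=g,\qquad\qquad y+PW^{\mathsf T}(ay)=g. \tag{21}$$

Neither is known to be a contraction in the maximum norm. The proof below treats short waves by Meyers' small gain of integrability, and long waves by concentration. Closing an estimate between a regularity bound and a concentration bound is a strategy from stochastic homogenization (see ref. 12).

**Maximum Norm Lemma.** *Let $q\ge2+\log N$. Let the $g_\alpha$ be stationary fields, possibly depending on further independent copies of the noise. The solution of the first equation in (21) satisfies*

$$\max_\alpha[y_\alpha]_q\le q^C\max_\alpha[g_\alpha]_q .$$

*The solution of the second satisfies the same bound with $\sum_\alpha$ in place of $\max_\alpha$.*

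*Proof.* Let $\mathsf W$ stand for $W$ or $W^{\mathsf T}$, and let $\mathsf M$ stand for $\max_\alpha$ or $\sum_\alpha$, respectively. By (14), the matrix of absolute values of $\mathsf W$ has norm at most $\kappa$ with respect to $\mathsf M$. The equation is uniquely solvable by contraction in $\ell^2$, and its solution is a stationary field. So the following quantities are finite:

$$\mu=\mathsf M\big\|\,|y_\alpha|_\infty\big\|_q,\qquad \mu'=\mathsf M\big\|\,|Dy_\alpha|\,\big\|_q,\qquad \Gamma=\mathsf M[g_\alpha]_q.$$

Since $D^2F$ and $|D\eta^h|$ are bounded,

$$|D(a_\alpha y_\alpha)|\le\theta|Dy_\alpha|+C|y_\alpha|_\infty. \tag{22}$$

Differentiating the equation gives $\mu'\le\Gamma+\kappa\theta\mu'+C\mu$. Hence $\mu'\le C(\Gamma+\mu)$, and it remains to bound $\mu$.

For a positive integer $\rho$ with $2d\rho<N$, rewrite the equation as

$$y+S_\rho\mathsf W(ay)=b,\qquad b=g-PK_\rho\mathsf W(ay).$$

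By (7), (19), and (22),

$$\mathsf M\big\|\,|b_\alpha|_\infty\big\|_q\le\Gamma+C\sqrt q\,\rho^{-d/2}(\Gamma+\mu).$$

Now expand $y=\sum_{n\ge0}(-S_\rho\mathsf Wa)^nb$. At a site $x$, the $n$th term involves $b$ only in the cube of radius $nd\rho$ about $x$. The restriction of $b_\alpha$ to this cube has $\ell^s$ norm at most $(2nd\rho+1)^{d/s}|b_\alpha|_\infty$. Bounding the value at $x$ by the $\ell^s$ norm and using (8), we get

$$\mu\le\sum_{n\ge0}\vartheta^n(2nd\rho+1)^{d/s}\,\mathsf M\big\|\,|b_\alpha|_\infty\big\|_q\le C\rho^{d/s}\Gamma+C\sqrt q\,\rho^{d/s-d/2}(\Gamma+\mu). \tag{23}$$

Because $s>2$, some integer $\rho\le q^C$ makes the last coefficient at most $1/2$. If $2d\rho<N$, then (23) gives $\mu\le q^C\Gamma$. Otherwise $N\le q^C$, and the $\ell^2$ contraction alone gives $\mu\le CN^{d/2}\Gamma\le q^C\Gamma$. ∎

### 3.3. Effect of the Long Waves on a Measurement

**Long Wave Lemma.** *For $N>2dr$, uniformly in $h$ and $J$,*

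$$\big\|Y(\eta^{h,r}_*)-Y(\eta^h_*)\big\|_2\le Cr^{-d}(\log N)^C.$$

*Proof.* Put $e=\eta^{h,r}-\eta^h$ and $v=\Xi-WF(\eta^{h,r})$, so that $|Dv_\alpha|\le C$. Subtracting the two equations (15) gives

$$e=-PW\big(F(\eta^{h,r})-F(\eta^h)\big)-PK_rv.$$

By contraction, (7), and (19), $\mathcal N_8(e)\le Cr^{-d/2}$. Expanding $F$ gives

$$e+PW(ae)=-PK_rv-PWb,\qquad |b_\alpha(x)|\le C|e_\alpha(x)|^2. \tag{24}$$

In view of (12), it suffices to bound $(g,e_*)$, where $g=g(\eta^h_*)$.

Let $y$ solve the second equation in (21) with right side $w_{*\beta}Pg$ at node $\beta$. Put $z_\alpha=\mathbf 1_{\alpha=*}\,g-a_\alpha y_\alpha$. Then $y=PW^{\mathsf T}z$. Since $|Dg|\le C$, (19) gives $[Pg]_q\le C\sqrt q$ for $q=4+\log N$. By (14), the Maximum Norm Lemma, and (22),

$$\sum_\alpha\Big(\big\|\,|y_\alpha|_\infty\big\|_4+\big\|\,|Dz_\alpha|\,\big\|_4\Big)\le C(\log N)^C.$$

Take the inner product of (24) with $z_\alpha$ and sum over $\alpha$. As $P$ and $a_\alpha$ are symmetric, the left side becomes $\sum_\alpha(z_\alpha+a_\alpha y_\alpha,e_\alpha)=(g,e_*)$. With $T=PK_r^{1/2}$ we obtain

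$$(g,e_*)=-\sum_\alpha(Tz_\alpha,Tv_\alpha)-\sum_\alpha(y_\alpha,b_\alpha). \tag{25}$$

In the first sum both factors are small. By (7) and (19),

$$\|(Tz_\alpha,Tv_\alpha)\|_2\le Cr^{-d}\,\big\|\,|Dz_\alpha|\,\big\|_4.$$

In the second sum,

$$\|(y_\alpha,b_\alpha)\|_2\le C\big\|\,|y_\alpha|_\infty\big\|_4\,\mathcal N_8(e)^2\le Cr^{-d}\,\big\|\,|y_\alpha|_\infty\big\|_4.$$

Summation over $\alpha$ proves the lemma. ∎

Combining this lemma with (12), (16), and (20), we find that for all $N\ge N_\ell$ and $J\ge n_\ell$,

$$\|Y_\ell-Y(\eta^0_*)\|_2+\|Y(\eta^{h_\ell}_*)-Y(\eta^0_*)\|_2\le CR_\ell^{-1}(\log N)^C. \tag{26}$$

### 3.4. Local Averages and Stiffness

For $\ell>\ell_*$, let $\Delta_\ell=X_\ell-X_{\ell-1}$, where both terms are computed from the same noise, with $N=N_\ell$ and $J=n_\ell$. Put $\Delta_{\ell_*}=X_{\ell_*}$.

**Level Agreement Theorem.** *Let $\lambda=1$ for a local average and $\lambda=2/3$ for an entry of the stiffness. Then $Q=\lim Q_N$ exists, and*

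$$\|\Delta_\ell\|_2+|\mathbb EX_\ell-Q|\le C\ell^CR_\ell^{-\lambda},\qquad |Q_N-Q|\le CN^{-\lambda d}(\log N)^C. \tag{28}$$

*Proof.* It is enough to bound two quantities by $C\ell^CR_\ell^{-\lambda}$: the norm $\|\Delta_\ell\|_2$, and $|\mathbb EX_\ell-Q_N|$ for $N_\ell\le N\le N_{\ell+1}$. Indeed, $\mathbb E\Delta_\ell=\mathbb EX_\ell-\mathbb EX_{\ell-1}$ by Section 2.5. The first bound thus shows that $\mathbb EX_\ell$ converges at the stated rate, and the second transfers this to $Q_N$.

For a local average, the first bound is (26) applied to levels $\ell$ and $\ell-1$. The second follows from (26) and (13) upon letting $J\to\infty$.

For the stiffness, let $G(t)$ be $Y(\eta^h_*)$ at the tilt $u+t\mathbf e_j$, for $|t|\le1$. The successive $t$-derivatives $\psi_1,\psi_2,\psi_3$ of $\eta^h$ satisfy

$$\begin{aligned}
\psi_1+PW(a\psi_1)&=\mathbf e_j,\\
\psi_2+PW(a\psi_2)&=-PW\,D^2F[\psi_1,\psi_1],\\
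\psi_3+PW(a\psi_3)&=-PW\big(3D^2F[\psi_1,\psi_2]+D^3F[\psi_1,\psi_1,\psi_1]\big).
\end{aligned}$$

By contraction, $|\psi_{1,\alpha}|_{\rm av}\le C$ for every value of the noise. By the Maximum Norm Lemma,

$$\mu:=1+\max_\alpha\big\|\,|\psi_{1,\alpha}|_\infty\big\|_4\le C(\log N)^C .$$

The other two equations then give $\mathcal N_4(\psi_2)\le C\mu$ and $\mathcal N_2(\psi_3)\le C\mu^2$. The first three derivatives of $f=\partial_iV$ are bounded, so

$$\|G'''(t)\|_2\le C(\log N)^C, \tag{27}$$

uniformly in $h$ and $J$.

Take $h=h_\ell$ and $N=N_\ell$. By (26), $X_\ell$ and $X_{\ell-1}$ differ from the corresponding central differences of $G$ by at most $C\ell^CR_\ell^{-1}/\tau_\ell$ in $L^2$. By (27), these central differences are within $C\ell^C\tau_\ell^2$ of $G'(0)$. Both errors are of order $\ell^CR_\ell^{-2/3}$, which is the first bound.

Next fix $N$. By (13) and (20), $\partial_i\sigma_N(u+t\mathbf e_j)$ is the pointwise limit of $\mathbb EG(t)$ as $h\to0$ and $J\to\infty$. It is a $C^3$ function of $t$. Passing to the limit in third differences shows that its third derivative is at most $C(\log N)^C$. Comparing its central difference with $\mathbb EX_\ell$, by the case of local averages, gives the second bound. ∎

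## 4. FAST CALCULATION OF THE LIMITS

### 4.1. Susceptibility

The next lemma is a periodic version of the relation established in refs. 19 and 2. We include a proof, since our potentials and boundary conditions differ from theirs.

**Susceptibility Lemma.** *The matrix $A=\lim A_N$ satisfies $(1-\theta)I\le A\le(1+\theta)I$, and*

$$\lim_{N\to\infty}\chi_N=\frac1{4\pi^2\,\mathbf m\cdot A\mathbf m}.$$

*Proof.* Differentiation of (3) gives

$$A_N=\langle D^2V(\eta(0))\rangle_N-N^{-d}\operatorname{Cov}\Big(\sum_xDV(\eta(x))\Big),$$

which yields the upper bound. For the lower bound, use $\sum_x|\eta(x)|^2=N^d|u|^2+|\nabla\varphi|_2^2$. It shows that $\mathcal H-\frac12(1-\theta)N^d|u|^2$ is jointly convex in $(u,\varphi)$. Marginals of log-concave functions are log-concave (Prékopa's theorem; see ref. 8), so $\sigma_N-\frac12(1-\theta)|u|^2$ is convex.

For the rest of this proof, fields are functions of $\zeta=\nabla\varphi$, and $a(x)=DF(u+\zeta(x))$. On the Euclidean space of gradients, the Hessian of $\mathcal H$ is $P(1+a)P\ge1-\theta$. Let $-\mathcal L$ be the generator of the Langevin diffusion on this space, and let

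$$\mathcal R=(1+\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathcal L}\,dt$$

act on fields componentwise. It preserves means, commutes with $P$ and with translations, and is a contraction in $L^2$ and $L^\infty$. It does not increase $\ell^2$ Lipschitz constants, because by convexity two diffusions driven by the same Brownian motion do not move apart.

We use two standard facts about $C^1$ functions $G,G'$ of $\zeta$ with bounded gradients. The Brascamp–Lieb inequality (ref. 8) gives $\operatorname{Var}G\le(1-\theta)^{-1}\operatorname{Lip}(G)^2$. The Helffer–Sjöstrand formula (refs. 15 and 19) gives $\operatorname{Cov}(G,G')=\langle\sum_x(\operatorname{grad}G')(x)\cdot y(x)\rangle_N$, where $y$ takes values in the gradients and $(\mathcal L+P(1+a)P)y=\operatorname{grad}G$. Equivalently,

$$y=P\mathcal R(\operatorname{grad}G-ay). \tag{29}$$

Apply this first to $G=\sum_xp\cdot DV(\eta(x))$, with $p\in\mathbb C^d$, whose gradient is $Pap$. With $\psi=p-y$, the formula for $A_N$ gives

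$$\psi=p-P\mathcal R(a\psi),\qquad \langle a\psi\rangle_N=(A_N-I)p. \tag{30}$$

Next let $k=2\pi\mathbf m/N$ and $\hat\nu=\nu(k)/|\nu(k)|$. Take $G=|\nu(k)|\sum_xe^{ik\cdot x}\varphi(x)$, which has mean zero and gradient $e^{ik\cdot x}\hat\nu$. Write $y=e^{ik\cdot x}\tilde y$, and let $P_k$ be the operator with symbol $\hat P(\cdot+k)$. Then

$$\tilde y=P_k\mathcal R(\hat\nu-a\tilde y),\qquad N^2|\nu(k)|^2\chi_N=N^{-d}\sum_x\hat\nu^*\langle\tilde y(x)\rangle_N. \tag{31}$$

Choose $p=\hat\nu/(\hat\nu^*A_N\hat\nu)$. On constants, $P_k$ acts as $\hat\nu\hat\nu^*$, and $\hat\nu\hat\nu^*(\hat\nu-(A_N-I)p)=p$. By (30), the field $\psi$ therefore satisfies the equation for $\tilde y$ up to the residual

$$(P-P_k)\,\mathcal R\big(a\psi-\langle a\psi\rangle_N\big).$$

We show that this residual tends to zero in the norm $\langle|\cdot|_{\rm av}^2\rangle_N^{1/2}$. Expand $a\psi=\sum_{j\ge0}b_j$, where $b_0=ap$ and $b_{j+1}=-aP\mathcal Rb_j$. The norm of $b_j$ is at most $C\theta^j$, so it suffices to treat each fixed $j$.

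The $\ell^q$ bound of the Projection Lemma gives $|Py|_\infty\le C_qN^{d/q}|y|_\infty$ for every $q\ge2$. By induction, using the product rule as in (22), we get $\sup_\zeta|b_j|_\infty+\operatorname{Lip}(b_j)\le N^{o(1)}$. Furthermore,

$$|\hat P(k'+k)-\hat P(k')|\le C\min(1,|k|/|k'|),$$

so that $|P-P_k|_2^2\le C/N$. The $j$th term of the residual has mean zero. By the Brascamp–Lieb inequality, its variance at each site is at most $N^{-1+o(1)}$.

The equation for $\tilde y$ is a $\theta$-contraction in the same norm, so $\tilde y-\psi\to0$. Since $\langle\psi\rangle_N=p$, (31) gives

$$N^2|\nu(k)|^2\chi_N=(\hat\nu^*A_N\hat\nu)^{-1}+o(1).$$

Finally, $N\nu(k)\to2\pi i\,\mathbf m$. ∎

### 4.2. Proof of Parts (a) and (b)

Let $Q$ first be a local average or an entry of the stiffness. Absorbing the logarithms in (28) and (18), we have

$$\|\Delta_\ell\|_2^2+|\mathbb EX_\ell-Q|^2\le CR_\ell^{-1.33},\qquad \operatorname{work}(\Delta_\ell)\le CR_\ell^{1.26}. \tag{32}$$

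For part (a), draw a level $\ell\ge\ell_*$ with probability $\pi_\ell$ proportional to $R_\ell^{-1.3}$, and return $\Delta_\ell/\pi_\ell$. The mean is $\sum_\ell\mathbb E\Delta_\ell=Q$. The second moment is at most $C\sum_\ell R_\ell^{-0.03}$, and the expected work is at most $C\sum_\ell R_\ell^{-0.04}$. Both sums are finite.

For part (b), let $\ell_1$ be the first level with $R_{\ell_1}^{1.33}\ge\varepsilon^{-2}$. For each $\ell_*\le\ell\le\ell_1$, average

$$m_\ell=\lceil\varepsilon^{-2}R_\ell^{-1.3}\rceil$$

independent copies of $\Delta_\ell$, and add the averages. The ratio $2^{1.3d}$ between successive sample sizes plays the role of the cycle index of ref. 7. By (32), the squared bias and the variance are $O(\varepsilon^2)$. For any $\ell_0\ge\ell_*$, the work spent on the levels $\ell\ge\ell_0$ is at most

$$C\sum_{\ell=\ell_0}^{\ell_1}m_\ell R_\ell^{1.26}\le C\varepsilon^{-2}R_{\ell_0}^{-0.04}+C\varepsilon^{-1.9}. \tag{33}$$

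Taking $\ell_0=\ell_*$ and rescaling $\varepsilon$ by a constant proves (b).

For the susceptibility we must calculate $1/x$, where $x=\mathbf m\cdot A\mathbf m/|\mathbf m|^2\in[1-\theta,1+\theta]$. Clipping an estimate of $x$ to this interval and inverting it increases the error by at most a constant factor. This proves (b), and it also reduces (c) to the case of the stiffness.

For (a), fix $\theta<\theta_1<1$. Averaging a fixed number of unbiased estimates of $x$ gives an unbiased estimate $Z$ with $\mathbb E(1-Z)^2\le\theta_1^2$. Draw $n\ge0$ with probability $(1-\theta_1)\theta_1^n$, take independent copies $Z_1,\dots,Z_n$, and return

$$\frac{(1-Z_1)\cdots(1-Z_n)}{(1-\theta_1)\theta_1^n}.$$

The mean is $\sum_n(1-x)^n=1/x$, the second moment is at most $(1-\theta_1)^{-2}$, and the expected work is finite. ∎

## 5. BELOW THE ORDER $\varepsilon^{-2}$

By (33), almost all the work is spent on the lowest levels. We now replace all levels up to a slowly growing $\ell_0$ by one direct calculation of $\mathbb EX_{\ell_0}$ from dependent samples. Condition (5) is assumed throughout this section.

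### 5.1. Higher Derivatives of a Measurement

**Derivative Lemma.** *Let $G(\xi)=Y(\eta^h_*)$, let $k\ge1$, and put $\bar q=k(4+\log N)$. Then, with $C$ independent of $k$,*

$$\mathbb E\sum_{i_1,\dots,i_k}\big(\partial_{i_1}\cdots\partial_{i_k}G\big)^2\le\bar q^{\,Ck}, \tag{34}$$

*where the indices run over all scalar components of $\xi$.*

*Proof.* Let $\xi^1,\dots,\xi^k$ be independent copies of $\xi$. The left side of (34) is the second moment of $D^kG[\xi^1,\dots,\xi^k]$. For a nonempty set $I\subset\{1,\dots,k\}$, let $y_I$ be the derivative of $\eta^h$ in the directions $\xi^i$, $i\in I$.

Repeated differentiation of (15) gives $y_I=\sum_{\mathcal T}y_{\mathcal T}$. The sum runs over rooted trees whose leaves are labelled by $I$ and whose internal vertices have at least two children. Each $y_{\mathcal T}$ solves the first equation in (21). For a single leaf $i$, the right side is $P\Xi^i$, where $\Xi^i$ is formed from $\xi^i$. For a root with subtrees $\mathcal T_1,\dots,\mathcal T_j$, the right side is

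$$-PW\,D^jF(\eta^h)[y_{\mathcal T_1},\dots,y_{\mathcal T_j}].$$

All these are stationary fields of the enlarged noise.

For a tree with $n$ leaves, let $B_{\mathcal T}=\max_\alpha[y_{\mathcal T,\alpha}]_{\bar q/n}$. These exponents are at least $4+\log N$, and their reciprocals add when subtrees are joined. By (19) and the Maximum Norm Lemma, a single leaf has $B_{\mathcal T}\le\bar q^{\,C}$. At an internal vertex we also use the product rule, Hölder's inequality, (5), and $|D\eta^h|\le C$. Since $j\le k\le\bar q$, this gives

$$B_{\mathcal T}\le\bar q^{\,C}(Cj)^{Cj}\prod_{i=1}^jB_{\mathcal T_i}\le\bar q^{\,C'j}\prod_{i=1}^jB_{\mathcal T_i}.$$

A tree with $n$ leaves has fewer than $2n$ vertices, so the numbers $j$ sum to less than $2n$. There are at most $(2n)^{2n}$ such trees, since a tree is determined by the parent of each vertex. Hence

$$\max_\alpha[y_{I,\alpha}]_{\bar q/|I|}\le\bar q^{\,C|I|}.$$

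Finally, $D^kG[\xi^1,\dots,\xi^k]$ is a sum over at most $k^k$ partitions $\{I_1,\dots,I_j\}$ of $\{1,\dots,k\}$. By (5) and (12), each term is bounded by

$$(Cj)^{Cj}\big(1+|\eta^h_*|_{\rm av}\big)\prod_{i=1}^j|y_{I_i,*}|_\infty .$$

By Hölder's inequality the last product has $L^4$ norm at most $\bar q^{\,Ck}$. Since $|\eta^h_*|_{\rm av}$ has bounded $L^4$ norm, (34) follows. ∎

### 5.2. Sampling by Orthogonal Arrays

We use randomized orthogonal arrays, in the manner of Owen (ref. 21), built by Bush's polynomial construction. Suppose there are $L$ standard normal variables. Choose an integer $t\ge1$ and a prime $p>\max(L,t)$. Divide the line into $p$ intervals of equal normal probability, labelled by the field $\mathbb F_p$. An *array* consists of $B=p^t$ points, generated as follows.

1. For $i=1,\dots,L$, draw $b_i\in\mathbb F_p$ and $c_i\in\mathbb F_p\setminus\{0\}$ uniformly and independently.
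2. For each polynomial $\phi$ of degree less than $t$ over $\mathbb F_p$, form one point. Its $i$th coordinate is drawn independently from the normal law conditioned on the interval labelled $b_i+c_i\phi(i)$.

Each point costs $O(Lt)$ operations. Call a function *simple* if it is a sum of terms each depending only on the interval labels of at most $t$ coordinates.

**Array Lemma.** *For any square-integrable $G$, its average $\bar G$ over an array has mean $\mathbb EG$. For every simple $G'$,*

$$\operatorname{Var}\bar G\le\frac3B\,\|G-G'\|_2^2. \tag{35}$$

*Proof.* Each point is standard normal, which gives the mean. The values of $\phi$ at any $t$ or fewer distinct arguments are equidistributed as $\phi$ varies. So simple functions are integrated exactly, and we may assume $G'=0$.

Let $G_0$ be the conditional expectation of $G$ given the labels. Given $(b,c)$, the points are independent. The expected conditional variance of $\bar G$ is therefore $\|G-G_0\|_2^2/B$.

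Expand $G_0$ in the characters of $\mathbb F_p^L$, with coefficients $\hat G_0(z)$. Since $b$ is uniform, the variance of the conditional mean of $\bar G$ is

$$\sum_{z\ne0}|\hat G_0(z)|^2\;\mathbb P\Big(\sum_iz_ic_i\phi(i)=0\text{ for all }\phi\Big).$$

If $z$ has at most $t$ nonzero entries, this event is impossible, by the Vandermonde determinant. Otherwise, choose $t$ indices with $z_i\neq0$. The event determines the $c_i$ at these indices from the remaining ones, so its probability is at most $(p-1)^{-t}\le3/B$. Adding the two contributions proves (35). ∎

### 5.3. Proof of Part (c)

We first show that a measurement is close to a simple function. Fix a level $\ell$, with $N=N_\ell$, $J=n_\ell$, and $h=h_\ell$. The number of normal variables is $L=d(J+1)N^d\le C\ell^CR_\ell$. Let $G=Y(\eta^h_*)$.

Let $G_t$ be the part of degree at most $t$ in the Hermite expansion of $G$. A component of degree $n$ enters the left side of (34) with weight $n(n-1)\cdots(n-k+1)$. For $t\ge2k$ it follows that

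$$\|G-G_t\|_2^2\le(t/2)^{-k}\,\bar q^{\,Ck}.$$

Take $k=\ell$, so that $\bar q\le C\ell^2$. Then some $t\le\ell^C$ gives $\|G-G_t\|_2\le R_\ell^{-1}$. A Hermite monomial of degree at most $t$ involves at most $t$ coordinates. Hence $G'=\mathbb E[G_t\mid\text{labels}]$ is simple, and

$$\|G-G'\|_2\le R_\ell^{-1}+\big\|G-\mathbb E[G\mid\text{labels}]\big\|_2.$$

To bound the last term, let $\xi'$ be a conditionally independent copy of $\xi$ with the same labels. If $|\xi_i|$ and $|\xi_i'|$ are both at most $\sqrt{\log p}$, then $|\xi_i-\xi_i'|\le Cp^{-1/2}$, because the normal density between them is at least $cp^{-1/2}$. The contrary event has probability at most $4p^{-1/2}$. By the Cauchy–Schwarz inequality, $\mathbb E|\xi_i-\xi_i'|^4\le Cp^{-1/4}$.

By (12) and the Lipschitz bound on $\eta^h$,

$$|G(\xi)-G(\xi')|\le C\big(1+|\xi|_2+|\xi'|_2\big)\,|\xi-\xi'|_2 .$$

The term in question is therefore at most $CLp^{-1/16}$. Choose a prime $p$ larger than $(LR_\ell)^{16}+t$ and at most twice that number. Then $\|G-G'\|_2\le CR_\ell^{-1}$.

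By (26), $Y_\ell$ is within $C\ell^CR_\ell^{-1}$ of a simple function in $L^2$. These bounds are uniform in the tilt, so $X_\ell$ is within $C\ell^CR_\ell^{-2/3}$ of a simple function. The Array Lemma now gives

$$\operatorname{Var}\bar X_\ell\le\frac{CR_\ell^{-1.33}}B,\qquad \log B=t\log p\le\ell^{C_1}, \tag{36}$$

for a constant $C_1\ge2$. Thus, per point, $X_\ell$ itself obeys the variance bound that (32) gives for the difference $\Delta_\ell$.

Set $\ell_0=\lfloor(\log1/\varepsilon)^{1/C_1}\rfloor$. For small $\varepsilon$ we have $\ell_*\le\ell_0<\ell_1$, and at level $\ell_0$ we have $B\le1/\varepsilon$ and $R_{\ell_0}=\varepsilon^{-o(1)}$. The final algorithm has two steps.

1. Estimate $\mathbb EX_{\ell_0}$ by averaging over $\lceil m_{\ell_0}/B\rceil$ independent arrays.
2. Add the averages of $\Delta_\ell$ for $\ell_0<\ell\le\ell_1$, as in Section 4.2.

By (32) and (36), the mean square error is $O(\varepsilon^2)$. Finding $p$ takes $\varepsilon^{-o(1)}$ operations, and step 1 takes at most $C(m_{\ell_0}+B)R_{\ell_0}^{1.26}$. With (33), the total work is at most

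$$C\varepsilon^{-2}\,2^{-0.04\,d\,\ell_0}+C\varepsilon^{-1.9}.$$

This proves (c) for any $0<c<1/C_1$, and completes the proof of the Thermodynamic Limit Theorem. ∎

## 6. SUMMARY

For periodic gradient models whose potential is uniformly convex, with bounded continuous derivatives of orders two to five, neither the lattice volume nor the critical slowing down affects the order of the work needed for a thermodynamic limit. Up to logarithms, the correction due to waves of length $r$ costs $r^{5d/4}$ operations to sample. Its mean square is at most of order $r^{-2d}$ for local averages and $r^{-4d/3}$ for the stiffness. Because the mean square falls faster than the cost rises, the local averages, the stiffness, and the susceptibility have unbiased measurements of finite variance and finite expected cost. Under the Gevrey condition (5), the total work is $o(\varepsilon^{-2}\log^{-n}(1/\varepsilon))$ for every $n$.

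The bounds are asymptotic, and we have not optimized their constants or tested the algorithms numerically. The proofs use both bounds in (2), so they do not cover quartic or nonconvex potentials, or spin models. The σ-susceptibility of ref. 7 is not treated. Our saving over $\varepsilon^{-2}$ is smaller than any fixed power of $\varepsilon$, and we do not claim that it is the best possible.
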